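\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\LL}{\mathbb L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\fM}{\mathfrak M}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dip}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{\bf Controllability for a Refined Stochastic Plate Equation with One Scalar Control in Place of the Boundary Controls}
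\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the refined stochastic plate equation of L\"u and Wang, the diffusion control $g$ has a side effect $ag$ on the drift. The two diffusion controls alone never give exact controllability, so boundary controls are added. We show that the side effect can allow a single real-valued control to take their place. Consider a hinged plate on a box of any dimension $n$, with $a$ a cosine polynomial and no other lower order terms. The diffusion controls and a force at one fixed point give exact controllability between finite energy states, in any time, if and only if no nontrivial isometry fixes the point and preserves $a$. In particular, this fails for $a=0$. We also treat other actuators, including boundary ones. For $n\ge2$ our diffusion controls are less regular than the data. On the cube we prove that this loss is unavoidable and determine it up to the endpoint. For the clamped plate on a smooth domain, any nonzero scalar boundary control gives approximate controllability under an explicit separation condition on $a$.
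\end{abstract}

\section{Introduction}

Fix $T>0$ and a one-dimensional standard Brownian motion $W$ on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}_{t\geq0}$. For a Hilbert space $H$, the spaces $L^2_{\mathcal F_T}(\Omega;H)$ and $L^2_\F(0,T;H)$ consist of the square integrable $\mathcal F_T$-measurable variables and progressively measurable processes, respectively. We write $\ip k=(1+|k|^2)^{1/2}$, and $c,C$ stand for positive constants.

On a smooth bounded domain $G\subset\R^n$ with boundary $\Gamma$, L\"u and Wang \cite{LW} studied a class of refined stochastic plate equations containing
\begin{equation}\label{clamped}
\begin{cases}
dy=\hat y\,dt+f\,dW(t)&\text{in }(0,T)\times G,\\
d\hat y+\Delta^2y\,dt=ag\,dt+g\,dW(t)&\text{in }(0,T)\times G,\\
y=h_1,\quad \partial_\nu y=h_2&\text{on }(0,T)\times\Gamma.
\end{cases}
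\end{equation}
In their notation, $a=a_5$ and $a_1,\dots,a_4$ vanish. They proved exact controllability in $\mathcal X=H^{-1}(G)\times(H^3(G)\cap H^2_0(G))^*$ with the four controls $f,g,h_1,h_2$, and showed that it fails when $h_1=h_2=0$. The term $ag$ models a side effect of $g$, and in \cite{LW} it is a difficulty to be overcome. We ask whether it can be put to use:
\begin{quote}
\emph{Can the side effect do the work of the boundary controls, so that besides $f$ and $g$ one real-valued control is enough?}
\end{quote}
Throughout, $a=a(x)$ is real, deterministic and independent of time.

Our exact controllability results concern hinged plates on a box $G=\prod_{i=1}^n(0,L_i)$. Let $A=-\Delta$ with the Dirichlet condition. For $s\in\R$ put $H_s=D(A^s)$ and $\cH_s=H_{s+1}\times H_s$. Thus $\cH_0=(H^2(G)\cap H^1_0(G))\times L^2(G)$ is the energy space. An \emph{actuator} is an element $b\in\bigcup_sH_s$. Consider
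\begin{equation}\label{sys}
\begin{cases}
dy=\hat y\,dt+f\,dW(t),\\
d\hat y+A^2y\,dt=\big(ag+h(t)b\big)dt+g\,dW(t),\\
(y(0),\hat y(0))=X_0,
\end{cases}
\end{equation}
where $h$ is real-valued. Solutions $X=(y,\hat y)$ are mild solutions in $\cH_{-N}$ for large $N$.

\begin{definition}
Let $r\le s$. The system \eqref{sys} is \emph{$(s,r)$-controllable} at time $T$ if for all $X_0\in\cH_s$ and $X_1\in L^2_{\mathcal F_T}(\Omega;\cH_s)$ there are $h\in L^2_\F(0,T;\R)$ and $(f,g)\in L^2_\F(0,T;\cH_r)$ such that $X(T)=X_1$ a.s.
\end{definition}

Let $\LL=\prod_i(\pi/L_i)\mathbb Z$ and $\varphi_k(x)=\prod_i\sin(k_ix_i)$ for $k\in\LL$. In \eqref{sys} we always assume that $a$ is a \emph{cosine polynomial}, that is, a finite linear combination of the functions $\prod_i\cos(j_ix_i)$, $j\in\LL$. Let $\Sym(a)$ be the group of isometries $\iota$ of $\R^n$ with $a\circ\iota=a$. It contains the group $\mathscr W$ generated by the reflections in the faces of $G$.

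For a point force the question has the following answer.

\begin{theorem}\label{t.point}
Let $G$ be a box, $a$ a cosine polynomial, $x_0\in G$ and $b=\delta_{x_0}$.
\begin{enumerate}
\item[(1)] If the identity is the only element of $\Sym(a)$ fixing $x_0$, then \eqref{sys} is $(0,-\frac{n-1}4)$-controllable at every time $T>0$.
\item[(2)] Otherwise, \eqref{sys} is not $(0,r)$-controllable for any $r$ and $T$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $a=0$, case (2) holds at every point. For $a=\sum_i\mu_i\cos(\pi x_i/L_i)$ with $0<\mu_1<\dots<\mu_n$, comparison of Fourier coefficients gives $\Sym(a)=\mathscr W$. Then case (1) holds at every point of $G$, however small the $\mu_i$ are, with no arithmetic condition on $x_0$ or on the $L_i$. The control $h$ cannot be dropped, by Proposition \ref{p.dual}(2) with $b=0$.
\end{remark}

Other actuators are covered by the next result.

\begin{theorem}\label{t.act}
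Let $G$ be a box, $a$ a cosine polynomial with $\Sym(a)=\mathscr W$, $b$ an actuator and $s\in\R$. Consider the condition that, for some $\rho,c>0$,
\begin{equation}\label{thick}
\max_{k'\in\LL,\ |k'-k|\le\rho}|\ip{b,\varphi_{k'}}|\ge c\ip k^{-2s}\qquad\text{for all }k\in\LL.
\end{equation}
\begin{enumerate}
\item[(1)] If \eqref{thick} holds, $r\le s$ and $b\in H_r$, then \eqref{sys} is $(s,r)$-controllable at every time $T>0$.
\item[(2)] If $|\ip{b,\varphi_k}|\le C\ip k^{-2s}$ and \eqref{sys} is $(s,r)$-controllable for some $r$ and $T$, then \eqref{thick} holds.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{t.act} applies to boundary controls. A spatially uniform moment $\Delta y=h(t)$ on the face $\Gamma_0\subset\{x_n=0\}$ corresponds to $\ip{b,z}=\int_{\Gamma_0}\partial_\nu z\,d\Gamma$. Then $|\ip{b,\varphi_k}|=|k_n|\prod_{i<n}(2/|k_i|)$ when the integers $L_ik_i/\pi$, $i<n$, are odd. So \eqref{thick} holds with $s=(n-1)/2$. A moment at one point $x_0$ in the relative interior of $\Gamma_0$ gives $|\ip{b,\varphi_k}|=|k_n|\prod_{i<n}|\sin(k_ix_{0,i})|$, and \eqref{thick} holds with $s=0$.
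\end{remark}

For $n=1$, Theorem \ref{t.point} gives data and diffusion controls in the same space. For $n\ge 2$ the diffusion controls are rougher than the data. On the cube, no choice of actuator avoids this.

\begin{theorem}\label{t.loss}
Let $G=(0,\pi)^n$ with $n\ge2$, and let $a$ be a cosine polynomial.
\begin{enumerate}
\item[(1)] In case (1) of Theorem \ref{t.point}, the system \eqref{sys} is $(0,r)$-controllable for all $r<-\frac{n-2}4$ and $T>0$.
\item[(2)] For any actuator, $(s,r)$-controllability at some time implies $s>r$ and $s-r\ge\frac{n-2}4$.
\end{enumerate}
\end{theorem}

For the clamped system \eqref{clamped} on a general domain we obtain approximate controllability.

\begin{theorem}\label{t.approx}
Let $G$ be a bounded connected domain with $C^\infty$ boundary, and let $a\in C^\infty(\overline G)$. Put $a^{(0)}=a$ and $a^{(l+1)}=|\nabla a^{(l)}|^2$. Assume that these functions separate the points of a subset of $G$ of full measure. Let $b_1,b_2\in L^2(\Gamma)$ be not both zero. Then for every $T>0$ and every initial state in $\mathcal X$, the final states of \eqref{clamped} obtained with
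\[
h_1=h(t)b_1,\qquad h_2=h(t)b_2,\qquad h\in L^2_\F(0,T;\R),\qquad (f,g)\in L^2_\F(0,T;\mathcal X)
\]
are dense in $L^2_{\mathcal F_T}(\Omega;\mathcal X)$.
\end{theorem}

\begin{remark}
Every such domain carries a suitable $a$. Choose the origin so that $G\subset(0,\infty)^n$, and take $a=\frac14\sum_i\mu_ix_i^2$ with distinct $\mu_i>0$. Then $a^{(l)}=\frac14\sum_i\mu_i^{2^l}x_i^2$. Generalized Vandermonde matrices are invertible, so each $x_i^2$ is a linear combination of the $a^{(l)}$. For $a=0$ the conclusion fails whenever the plate has a multiple eigenvalue, for instance on a disc.
\end{remark}

\begin{remark}
We do not prove exact controllability for general domains or for general smooth $a$. The endpoint $r=-\frac{n-2}4$ in Theorem \ref{t.loss} is also left open for $n\ge3$.
\end{remark}

The adjoint equation of \eqref{sys} is
\begin{equation}\label{adj}
dz=\hat z\,dt+(Z-az)\,dW(t),\qquad d\hat z+A^2z\,dt=0,\qquad (z(0),\hat z(0))=\zeta,
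\end{equation}
where $\zeta$ is deterministic and $Z=0$ unless stated otherwise. For $Z=0$, put
\[
\cO_T(\zeta)=\E\int_0^T|\ip{b,z(t)}|^2dt.
\]
Let $\cE$ be the space of pairs of finite real linear combinations of the $\varphi_k$. The positive results on boxes follow from this observability estimate.

\begin{theorem}\label{t.obs}
Under the assumptions of Theorem \ref{t.point}(1), with $s=0$, or those of Theorem \ref{t.act}(1), for every $T>0$ there is $C>0$ such that
\begin{equation}\label{obs}
|\zeta|^2_{\cH_{-s-1}}\le C\,\cO_T(\zeta)\qquad\text{for all }\zeta\in\cE.
\end{equation}
\end{theorem}

The mechanism is Galilean invariance. Multiplication by a Fourier mode $e^{ij\cdot x}$ of $a$ changes the velocity of a plate wave by $\pm2j$. In the Wiener chaos expansion of $z(t,x_0)$, the times of these multiplications are free variables. As they vary, the fixed sensor sweeps a whole period of the wave. The work lies in separating the contributions of different modes, uniformly in the frequency.

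Deterministic hinged rectangular plates are exactly controllable from any open subset \cite{Jaffard}. Finite-dimensional controls are much weaker. See Triggiani \cite{Triggiani} for the lack of exact controllability, and Haraux and Jaffard \cite{HJ} for point control of finite sums of eigenfunctions, which needs a simple spectrum and a positive minimal time. Moving sensors are studied in \cite{JK}. The exact controllability results for refined stochastic equations in \cite{LZwave,YZ,LW} use, when $n\ge2$, boundary controls with values in infinite-dimensional spaces. The recent lifting method of \cite{LWlift} starts from controllability of the samplewise deterministic equation, which fails for our point actuator. In finite dimensions it has been known since Peng \cite{Peng} that the martingale integrand, when it appears in the drift, can create controllability. Fadili \cite{Fadili} extends the resulting rank condition to parabolic systems with constant coupling matrices and a control distributed on an open set. We know of no earlier exact controllability result for a multidimensional stochastic plate with a scalar actuator.

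Three tools are borrowed. Lemma \ref{l.filter} is a version of Haraux's averaging device \cite{Haraux}. Lemma \ref{l.chain} is an elementary relative of Bourgain's lemma on chains of resonant lattice points (see \cite{BM}). The proof of Theorem \ref{t.approx} adapts the conjugation by fast phases used in bilinear control by Duca and Nersesyan \cite{DN} and by Beauchard and Pozzoli \cite{BP}.

Section \ref{s.pre} collects the tools. Section \ref{s.slab} gives an estimate for all frequencies outside finitely many slabs, and Section \ref{s.obs} removes the slabs. The negative results are proved in Section \ref{s.neg}, and Theorem \ref{t.approx} in Section \ref{s.app}.

\section{Preliminary results}\label{s.pre}

In Sections \ref{s.pre}--\ref{s.neg}, $G$ is a box. A \emph{sign matrix} is a diagonal matrix with entries $\pm1$. We identify $u\in H_s$ with its odd periodic extension $\sum_{k\in\LL}u_ke^{ik\cdot x}$. Thus $u_{\Theta k}=(\det\Theta)u_k$ for sign matrices $\Theta$, $u_0=0$, and $|u|_{H_s}^2\asymp\sum\ip k^{4s}|u_k|^2$. Write
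\[
a=\sum_{j\in S}\alpha_je^{ij\cdot x},\qquad \alpha_j\in\R\setminus\{0\},\qquad \alpha_{\Theta j}=\alpha_j,
\]
with $S\subset\LL$ finite, and fix $\varrho>0$ with $|j|\le\varrho$ on $S$. Multiplication by $a$ is bounded on every $H_s$.

The pairing $\dip{(y,\hat y),(z,\hat z)}=\ip{\hat y,z}-\ip{y,\hat z}$ identifies $\cH_{-s-1}$ with the dual of $\cH_s$. It is preserved by the unitary group $e^{t\mathcal A}$ generated by $\mathcal A(y,\hat y)=(\hat y,-A^2y)$. For $\zeta=(z_0,\hat z_0)$, the first component of $e^{t\mathcal A}\zeta$ is
\[
z^0(t)=\cos(tA)z_0+A^{-1}\sin(tA)\hat z_0.
\]
We call $b$ \emph{$r$-admissible} if $\int_0^T|\ip{b,z^0(t)}|^2dt\le C|\zeta|^2_{\cH_{-r-1}}$ for $\zeta\in\cE$. Every $b\in H_r$ has this property.

\begin{proposition}\label{p.dual}
Let $r\le s$.
\begin{enumerate}
\item[(1)] If $b$ is $r$-admissible and \eqref{obs} holds, then \eqref{sys} is $(s,r)$-controllable at time $T$.
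\item[(2)] Let \eqref{sys} be $(s,r)$-controllable at time $T$, and let $P$ be a linear operator bounded on every $H_\sigma$. Then for all $\zeta\in\bigcap_\sigma\cH_\sigma$, the solution of \eqref{adj} with $Z=P(az)$ satisfies
\[
|\zeta|^2_{\cH_{-s-1}}\le C\,\E\int_0^T\big(|\ip{b,z}|^2+|Z|^2_{H_{-r}}\big)dt.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases the adjoint solutions take values in every $\cH_\sigma$. In It\^o's formula the term $\ip{ag,z}$ cancels with part of the covariation, and we get
\begin{equation}\label{ito}
\E\dip{X(T),(z,\hat z)(T)}-\dip{X(0),\zeta}=\E\int_0^T\big(h\ip{b,z}+\ip{g,Z}\big)dt.
\end{equation}

(1) The functional $\zeta\mapsto\E\dip{X_1,(z,\hat z)(T)}-\dip{X_0,\zeta}$ on $\cE$ is bounded by $C\cO_T(\zeta)^{1/2}$. Hence it equals $\E\int_0^Th\ip{b,z}dt$ for some $h\in L^2_\F(0,T;\R)$. Put $Y(t)=\int_0^te^{(t-\tau)\mathcal A}(0,b)h(\tau)d\tau$. Admissibility gives $|Y(T)|_{\cH_r}\le C|h|_{L^2(0,T)}$ a.s. The backward equation
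\[
d\tilde X=\big(\mathcal A\tilde X+(0,ag)\big)dt+(f,g)\,dW(t),\qquad \tilde X(T)=X_1-Y(T),
\]
therefore has an adapted mild solution in $\cH_r$ with $(f,g)\in L^2_\F(0,T;\cH_r)$; see \cite[Section 4.2]{LZbook}. Then $X=\tilde X+Y$ solves the equations in \eqref{sys}, $X(T)=X_1$, and $X(0)$ is deterministic. By \eqref{ito} and the choice of $h$, $X(0)=X_0$.

(2) Let $\mathcal N(\zeta)^2$ denote the expectation on the right. Steering $X_0\in\cH_s$ to $0$ in \eqref{ito} gives $|\dip{X_0,\zeta}|\le C(X_0)\mathcal N(\zeta)$. So $\{\mathcal N\le1\}$ is weakly bounded in $\cH_{-s-1}$, and hence bounded.
\end{proof}

For $\zeta\in\cE$, write
\begin{equation}\label{free}
z^0(t)=\sum_{k\in\LL}\big(c_k^+e^{it|k|^2}+c_k^-e^{-it|k|^2}\big)e^{ik\cdot x},\qquad c_k:=c_k^+,\qquad c_0^\pm=0.
\end{equation}
Since the data are real and odd, $|c_k^-|=|c_k|$. Thus $|\zeta|^2_{\cH_{-s-1}}\asymp\sum\ip k^{-4s}|c_k|^2$.

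\begin{lemma}\label{l.adm}
The actuator $\delta_{x_0}$ is $r$-admissible for $r=-\frac{n-1}4$. If $G=(0,\pi)^n$ and $n\ge2$, it is $r$-admissible for all $r<-\frac{n-2}4$.
\end{lemma}

\begin{proof}
Majorize $1_{[0,T]}$ by a Schwartz function with compactly supported Fourier transform, and expand the square. This gives
\[
\int_0^T|z^0(t,x_0)|^2dt\le C\sum_{l\ge0}\Big(\sum_{l\le|k|^2<l+1}|c_k|\Big)^2.
\]
The inner sum has $O(\ip l^{(n-1)/2})$ terms. On the cube it has $O(\ip l^{(n-2)/2+\epsilon})$ terms for every $\epsilon>0$, by the divisor bound for sums of two squares. Apply the Cauchy--Schwarz inequality.
\end{proof}

Let $U_m(T)=\{t=(t_0,\dots,t_m)\in(0,\infty)^{m+1}:\sum t_l<T\}$ and
\[
F_0(t)=\ip{b,z^0(t_0)},\qquad F_m(t)=\ip{b,\cos(t_mA)\,a\cdots\cos(t_1A)\,a\,z^0(t_0)}.
\]

\begin{lemma}\label{l.chaos}
For $\zeta\in\bigcap_\sigma\cH_\sigma$,
\begin{equation}\label{chaos}
\cO_T(\zeta)=\sum_{m\ge0}\int_{U_m(T)}|F_m|^2dt=\int_0^T|F_0|^2dt+\int_0^T\cO_{T-t}\big(az^0(t),0\big)dt.
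\end{equation}
\end{lemma}

\begin{proof}
We have $z(t)=z^0(t)-\int_0^t\cos((t-\tau)A)az(\tau)dW(\tau)$. Picard iteration expresses $z(t)$ as a series of iterated It\^o integrals, convergent in each $L^2(\Omega;H_\sigma)$. Integrals of different orders are orthogonal. The It\^o isometry, with the successive time increments as variables, gives the first equality. The second follows by fixing $t_0$.
\end{proof}

\begin{lemma}\label{l.filter}
Let $U'\Subset U$ be bounded open sets in $\R^d$, let $v_1,\dots,v_N\in\R^d$, and let $\gamma>0$. There is $c>0$ such that for any $\theta_1,\dots,\theta_N\in\R$ one can find a function $\Psi$ on $\R^d$, with $|\Psi|\le1$, satisfying:
\begin{enumerate}
\item[(1)] $\Psi(\omega)=0$ if $v_l\cdot\omega=\theta_l$ for some $l$;
\item[(2)] $|\Psi(\omega)|\ge c$ if $|v_l\cdot\omega-\theta_l|\ge\gamma$ for all $l$;
\item[(3)] $\big|\sum_\omega\Psi(\omega)u_\omega e^{it\cdot\omega}\big|_{L^2(U')}\le\big|\sum_\omega u_\omega e^{it\cdot\omega}\big|_{L^2(U)}$ for all finite sums.
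\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $U'+\sum_l[0,\delta]v_l\subset U$. The continuous function $\psi(\xi)=\frac12\big(1-\frac1\delta\int_0^\delta e^{i\xi\tau}d\tau\big)$ vanishes only at $0$ and tends to $\frac12$ at infinity. Take $\Psi(\omega)=\prod_l\psi(v_l\cdot\omega-\theta_l)$. Its $l$-th factor is the multiplier of the operator
\[
F\mapsto\frac12\Big(F-\frac1\delta\int_0^\delta e^{-i\theta_l\tau}F(\cdot+\tau v_l)d\tau\Big),
\]
so (3) follows from Minkowski's inequality.
\end{proof}

From now on let $\gamma=\min_{k\in\LL\setminus\{0\}}|k|^2$, and write $k\sim k'$ if $\big||k|^2-|k'|^2\big|<\gamma$.

\begin{lemma}\label{l.chain}
Let $D\subset\R^n$ be finite, and suppose that $\eta\cdot\omega>0$ on $D$ for some $\eta\in\R^n$. There is $N(D)$ such that every sequence $k_0,\dots,k_N$ with $k_l-k_{l-1}\in D$ and $k_l\sim k_{l-1}$ for all $l$ has $N\le N(D)$.
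\end{lemma}

\begin{proof}
We use induction on $\#D$, with $N(\emptyset)=0$. Let $N'$ be a bound for all proper subsets of $D$, and suppose $N>N'$. Then each $\omega\in D$ occurs among the first $N'+1$ steps and among the last $N'+1$ steps. A step $\omega$ from $k_l$ forces $|2k_l\cdot\omega+|\omega|^2|<\gamma$. Hence $|k_0\cdot\omega|+|k_N\cdot\omega|\le C(D)$ for all $\omega\in D$. Since $k_N-k_0\in\operatorname{span}D$, we get $|k_N-k_0|\le C(D)$. On the other hand, $\eta\cdot(k_N-k_0)\ge N\min_D\eta\cdot\omega$.
\end{proof}

\section{An estimate for the adjoint equation outside slabs}\label{s.slab}

A \emph{slab} is a set $\{k\in\R^n:|\eta\cdot k|\le\rho\}$ with $\eta\ne0$. In this section we assume that $S$ spans $\R^n$. Then the group $\mathscr G$ of orthogonal matrices $R$ with $RS=S$ is finite. The group $\LL_S$ generated by $S$ has finite index $q$ in $\LL$, so $\LL'=q^{-1}\LL_S$ is a $\mathscr G$-invariant lattice containing $\LL$. Set $c_k=0$ on $\LL'\setminus\LL$. Fix numbers $\beta_k$, $k\in\LL'$, such that $\ip{b,u}=\sum_{k\in\LL}\beta_ku_k$ for odd trigonometric polynomials $u$.

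A \emph{path} is a sequence $J=(j_1,\dots,j_m)\in S^m$. Its \emph{vertices} are $d_0=0$ and $d_l=j_1+\dots+j_l$, and it is \emph{closed} if $d_m=0$. Put $\alpha_J=\prod_l\alpha_{j_l}$ and $RJ=(Rj_1,\dots,Rj_m)$. For $\zeta\in\cE$, \eqref{free} gives the finite sum
\begin{equation}\label{paths}
F_m(t)=2^{-m}\sum_{J\in S^m}\ \sum_{\varepsilon\in\{\pm1\}^{m+1}}\ \sum_{k\in\LL}\alpha_J\,\beta_{k+d_m}\,c_k^{\varepsilon_0}\exp\Big(i\sum_{l=0}^m\varepsilon_lt_l|k+d_l|^2\Big).
\end{equation}
The frequencies of the terms indexed by $(J,\varepsilon)$ lie in the affine subspace
\[
V(J,\varepsilon)=\Big\{\big(\varepsilon_l(\lambda+2k\cdot d_l+|d_l|^2)\big)_{l=0}^m:\lambda\in\R,\ k\in\R^n\Big\}\subset\R^{m+1}.
\]
We write $V(J,+)$ when all $\varepsilon_l=1$. Call $J$ \emph{rich} if it uses every element of $S$ and no nonzero polynomial of degree at most $2$ vanishes at all its vertices. The key observation is that a rich path is determined by its affine subspace, up to $\mathscr G$.

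\begin{lemma}\label{l.rigid}
Let $J,J'\in S^m$ with $J$ rich. If $V(J,+)\subset V(J',\varepsilon)$, then all $\varepsilon_l=1$ and $J'=RJ$ for a unique $R\in\mathscr G$.
\end{lemma}

\begin{proof}
The direction space of $V(J,+)$ is $\mathcal P=\{(p(d_l))_l:p\text{ is an affine function}\}$, which has dimension $n+1$. Since $\dim V(J',\varepsilon)\le n+1$, the two affine subspaces coincide. Let $d'_l$ be the vertices of $J'$.

First, $(\varepsilon_l)_l\in\mathcal P$, say $\varepsilon_l=p(d_l)$. Then $p^2-1$ vanishes at all $d_l$, hence identically. So $\varepsilon_l=\varepsilon_0$ for all $l$. Next, each coordinate of $(d_l')_l$ belongs to $\mathcal P$. As $d_0=d_0'=0$, there is a matrix $R$ with $d_l'=Rd_l$ for all $l$. Finally, $(\varepsilon_0|d'_l|^2-|d_l|^2)_l\in\mathcal P$. By richness, the quadratic form $\varepsilon_0|Rx|^2-|x|^2$ equals an affine function, so it is zero. Thus $\varepsilon_0=1$ and $R$ is orthogonal. Since $J$ uses all of $S$, we have $RS=S$. Uniqueness holds because $S$ spans $\R^n$.
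\end{proof}

Fix a basis $\xi_1,\dots,\xi_n\in S$ of $\R^n$. The functions $e^{ip\cdot x}$, $p\in\LL'$, are orthogonal on any cell of their period lattice. Choose an integer $M$ so large that the set
\begin{equation}\label{cell}
\Big\{2M\sum_{i=1}^n\tau_i\xi_i:\ \frac T{8n}<\tau_i<\frac T{4n}\Big\}
\end{equation}
contains such a cell. Call a path \emph{$T$-sweeping} if it is rich and $M\xi_1,\dots,M\xi_n$ are among its vertices. Closed $T$-sweeping paths exist. Indeed, $S=-S$, so some closed path uses all of $S$ and visits the points $M\xi_i$ and the grid $\sum_i\{0,1,2\}\xi_i$. Appending steps to a $T$-sweeping path leaves it $T$-sweeping.

\begin{proposition}\label{p.slab}
For each $T$-sweeping path $J\in S^m$ there are a finite union of slabs $B$ and $C>0$ such that
\[
\sum_{p\in\LL'\setminus B}\Big|\sum_{R\in\mathscr G}\alpha_{RJ}\,\beta_{R(p+d_m)}\,c_{Rp}\Big|^2\le C\,\cO_T(\zeta)\qquad\text{for all }\zeta\in\cE.
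\]
\end{proposition}

\begin{proof}
Denote the inner sum by $\kappa_p$, and put $\omega(p)=(|p+d_l|^2)_{l=0}^m$. Choose indices $l_i$ with $d_{l_i}=M\xi_i$. Define $U'\subset\R^{m+1}$ by
\[
\frac T{8n}<t_{l_i}<\frac T{4n},\qquad \frac T{8m}<t_l<\frac T{4m}\ \text{ for the other }l\ge1,\qquad \frac{2T}3<\sum_{l=0}^mt_l<\frac{3T}4.
\]
On $U'$ we have $t_0>T/6$, so $U'\Subset U_m(T)$.

\medskip
\emph{Step 1.} We remove the unwanted paths. Let $(J',\varepsilon)$ be any pair not of the form $(RJ,+)$. By Lemma \ref{l.rigid}, some affine function $\ell$ on $\R^{m+1}$ vanishes on $V(J',\varepsilon)$ but not identically on $V(J,+)$. Then
\[
\ell(\omega(p))=e|p|^2+\eta\cdot p+e',\qquad (e,\eta,e')\neq0.
\]
If $e=0$ and $\eta=0$, normalize $\ell$ so that $e'=1$. The set $\{p:|\ell(\omega(p))|<1\}$ is then empty. If $e\ne0$ this set is bounded, and if $e=0$ and $\eta\ne0$ it lies between two parallel hyperplanes. In all cases it is contained in a slab. Let $B$ be the union of these slabs over all such pairs.

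Apply Lemma \ref{l.filter} to these finitely many functions $\ell$, with $U=U_m(T)$ and threshold $1$. The resulting $\Psi$ satisfies $|\Psi(\omega(p))|\ge c$ for $p\notin B$. It annihilates all terms of \eqref{paths} except those indexed by the pairs $(RJ,+)$. In the remaining terms put $k=Rp$, so that $|k+Rd_l|=|p+d_l|$. By \eqref{chaos},
\begin{equation}\label{filtered}
\int_{U'}\Big|\sum_{p\in\LL'}\Psi(\omega(p))\kappa_pe^{it\cdot\omega(p)}\Big|^2dt\le4^m\int_{U_m(T)}|F_m|^2dt\le4^m\cO_T(\zeta).
\end{equation}

\emph{Step 2.} We turn the time variables into space variables. Put $\tau=\sum_lt_l$ and $x=2\sum_lt_ld_l$. Then
\[
t\cdot\omega(p)=\tau|p|^2+p\cdot x+\sum_lt_l|d_l|^2,
\]
and the last term does not depend on $p$. Use $(\tau,t_1,\dots,t_m)$ as coordinates on $U'$. Fix $\tau$ and the $t_l$ with $l\notin\{0,l_1,\dots,l_n\}$. Then $x$ is an invertible affine function of $(t_{l_1},\dots,t_{l_n})$, and it ranges over a translate of \eqref{cell}. By Parseval's identity in $x$, the left side of \eqref{filtered} is at least $c\sum_p|\Psi(\omega(p))\kappa_p|^2$.
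\end{proof}

\section{Proof of the observability estimate}\label{s.obs}

Under either assumption of Theorem \ref{t.obs}, $S$ spans $\R^n$. Otherwise $\Sym(a)$ would contain the reflections in all hyperplanes orthogonal to a nonzero vector of $S^\perp$.

Fix $T_0=T/2$. Call a set $\cC\subset\LL$ \emph{observed} if for every $T'>T_0$ there is $C$ with
\[
\sum_{k\in\cC}\ip k^{-4s}|c_k|^2\le C\,\cO_{T'}(\zeta)\qquad\text{for all }\zeta\in\cE.
\]
Subsets and finite unions of observed sets are observed. We must show that $\LL$ is observed. For $j_0\in S$, let $\cC[j_0]$ be the set of $k\in\LL$ such that
\[
k+j_0\in\cC,\quad\text{and}\quad k+j_0-j\in\cC\ \text{ for every }j\in S\setminus\{j_0\}\text{ with }k+j_0-j\sim k.
\]

\begin{lemma}\label{l.rule}
If $\cC$ is observed, so is $\cC[j_0]$.
\end{lemma}

\begin{proof}
Let $T_0<T''<T'$ and $\delta=T'-T''$. Apply the hypothesis to the data $(az^0(t),0)\in\cE$. By \eqref{chaos},
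\begin{equation}\label{kick}
\sum_{k'\in\cC}\ip{k'}^{-4s}\int_0^\delta|(az^0(t))_{k'}|^2dt\le C\int_0^\delta\cO_{T''}(az^0(t),0)dt\le C\,\cO_{T'}(\zeta).
\end{equation}
Let $k\in\cC[j_0]\setminus\{0\}$ and $k'=k+j_0$. We have
\[
(az^0(t))_{k'}=\sum_{j\in S}\alpha_j\big(c^+_{k'-j}e^{it|k'-j|^2}+c^-_{k'-j}e^{-it|k'-j|^2}\big).
\]
Use Lemma \ref{l.filter} with $d=1$ to remove all the frequencies $-|k'-j|^2$, and also the frequencies $|k'-j|^2$ with $k'-j\not\sim k$. There are at most $2\#S$ of them, each at distance at least $\gamma$ from $|k|^2$. Hence, with $C$ independent of $k$,
\[
|c_k|^2\le C\int_0^\delta|(az^0(t))_{k'}|^2dt+C\sum_{j\ne j_0,\ k'-j\sim k}|c_{k'-j}|^2.
\]
All indices on the right belong to $\cC$ and lie within $2\varrho$ of $k$. Multiply by $\ip k^{-4s}$, sum over $k$, and use \eqref{kick}.
\end{proof}

\begin{lemma}\label{l.remove}
If $\LL\setminus B$ is observed for some finite union of slabs $B$, then $\LL$ is observed.
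\end{lemma}

\begin{proof}
Write $B=B_0\cup B'$, where $B_0=\{|\eta\cdot k|\le\rho\}$ and $B'$ is the union of the other slabs. We show that $B_0$ can be discarded if the other slabs are widened. The lemma then follows by induction on the number of slabs.

Choose $\eta'$ close to $\eta$ such that $\eta'\cdot j$ has a unique maximizer $j_0$ on $S$. If $\eta'$ is close enough, $j_0$ also maximizes $\eta\cdot j$. Since $S=-S$ spans $\R^n$, we have $\eta\cdot j_0>0$. On $D=(j_0-S)\setminus\{0\}$ we have $\eta\cdot\omega\ge0$ and $\eta'\cdot\omega>0$.

Put $\cC_0=\LL\setminus B$ and $\cC_{l+1}=\cC_l\cup\cC_l[j_0]$. These sets are observed. Suppose that $k\in\LL\setminus\cC_N$ and $\operatorname{dist}(k,B')>2N\varrho$. By the definition of $\cC_l[j_0]$, there is a sequence $k=k_0,\dots,k_N$ in $\LL$ with $k_l\notin\cC_{N-l}$, each step of which has one of two types:
\[
k_l-k_{l-1}=j_0,\qquad\text{or}\qquad k_l-k_{l-1}\in D\ \text{ and }\ k_l\sim k_{l-1}.
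\]
No $k_l$ lies in $\cC_0$ or in $B'$, so all of them lie in $B_0$. The sequence $\eta\cdot k_l$ is nondecreasing. Hence at most $N_1=2\rho/(\eta\cdot j_0)$ steps have the first type. Lemma \ref{l.chain} now gives $N\le N_1+(N_1+1)N(D)$. For any larger $N$, the set $\cC_N$ therefore contains all $k\in\LL$ with $\operatorname{dist}(k,B')>2N\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.obs}]
For $b=\delta_{x_0}$, take $\beta_k=e^{ik\cdot x_0}$, let $\mathcal K$ be the set of all paths, and put $\chi_R(J)=\alpha_{RJ}e^{iRd_m\cdot x_0}$. In the setting of Theorem \ref{t.act}, take $\beta_k=i^n\ip{b,\varphi_k}$ on $\LL$, let $\mathcal K$ be the set of closed paths, and put $\chi_R(J)=\alpha_{RJ}$. In both cases $\mathcal K$ includes the empty path, and $\chi_R$ is nonvanishing and multiplicative under concatenation. For $J\in\mathcal K$, the inner sum in Proposition \ref{p.slab} equals $\sum_R\chi_R(J)\beta_{Rp}c_{Rp}$.

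\medskip
\emph{Step 1.} We separate the elements of $\mathscr G$, as in Dedekind's lemma on characters. Let $\mathscr G_0=\{R:\chi_R=\chi_I\text{ on }\mathcal K\}$. For each $R'\in\mathscr G\setminus\mathscr G_0$ choose $K_{R'}\in\mathcal K$ with $\chi_{R'}(K_{R'})\ne\chi_I(K_{R'})$. The function
\[
R\mapsto\prod_{R'\in\mathscr G\setminus\mathscr G_0}\big(\chi_R(K_{R'})-\chi_{R'}(K_{R'})\big)
\]
is a nonzero multiple of the indicator of $\mathscr G_0$. It is also a finite linear combination of functions $R\mapsto\chi_R(K)$ with $K\in\mathcal K$. Let $J_0$ be a closed $T_0$-sweeping path. Apply Proposition \ref{p.slab} at time $T_0$ to the concatenations $J_0K$, and take this linear combination. We obtain a finite union of slabs $B$ with
\begin{equation}\label{sep}
\sum_{k\in\LL\setminus B}\Big|\sum_{R\in\mathscr G_0}\beta_{Rk}c_{Rk}\Big|^2\le C\,\cO_{T_0}(\zeta).
\end{equation}

\emph{Step 2.} Let $b=\delta_{x_0}$. For $R\in\mathscr G$ we have $a(x_0+Rx)=\sum_{j\in S}\chi_R(j)e^{ij\cdot x}$. If $R\in\mathscr G_0$, this equals $a(x_0+x)$, so $R=I$ by assumption. By \eqref{sep}, $\LL\setminus B$ is observed, and Lemma \ref{l.remove} completes this case.

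\medskip
\emph{Step 3.} Let $\Sym(a)=\mathscr W$ and assume \eqref{thick}. The periods of $a$ are then exactly the points of $\prod_i2L_i\mathbb Z$, so $\LL_S=\LL$.

Let $R\in\mathscr G_0$ and $\theta(j)=\alpha_{Rj}/\alpha_j$. The product of $\theta$ along every closed path is $1$, and $\theta(-j)=\theta(j)$. Hence $\theta$ extends to a homomorphism $\LL\to\{\pm1\}$, which has the form $e^{ij\cdot x'}$ for some $x'\in\R^n$. Thus $a(Rx)=a(x+x')$. So $R$ is the linear part of an element of $\mathscr W$, that is, a sign matrix. For sign matrices $\beta_{Rk}c_{Rk}=\beta_kc_k$, and \eqref{sep} becomes
\[
\sum_{k\in\LL\setminus B}|\beta_kc_k|^2\le C\,\cO_{T_0}(\zeta).
\]

Add finitely many slabs to $B$, so that $k+\omega\not\sim k$ whenever $k\notin B$ and $\omega\in(S-S)\setminus\{0\}$. For $c'>0$, the sets
\[
\cC_0=\{k\in\LL\setminus B:|\beta_k|\ge c'\ip k^{-2s}\},\qquad\cC_{l+1}=\cC_l\cup\bigcup_{j_0\in S}\cC_l[j_0]
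\]
are observed. A point $k\notin B$ belongs to $\cC_{l+1}$ as soon as $k+S$ meets $\cC_l$. Take $c'$ small. By \eqref{thick} and $\LL_S=\LL$, there is $N$ such that every $k\in\LL$ is joined, by at most $N$ steps from $S$, to a point $k'$ with $|\beta_{k'}|\ge c'\ip{k'}^{-2s}$. If $\operatorname{dist}(k,B)>N\varrho$, these steps avoid $B$, so $k\in\cC_N$. Lemma \ref{l.remove} now shows that $\LL$ is observed.
\end{proof}

Part (1) of each of Theorems \ref{t.point}, \ref{t.act} and \ref{t.loss} follows from Theorem \ref{t.obs}, Proposition \ref{p.dual}(1) and Lemma \ref{l.adm}.

\section{Proof of the negative results}\label{s.neg}

By Proposition \ref{p.dual}(2) with $P=0$, $(s,r)$-controllability implies \eqref{obs} for all $\zeta\in\bigcap_\sigma\cH_\sigma$. Since $a\varphi_k=\sum_j\alpha_j\varphi_{k+j}$, formula \eqref{chaos} yields
\begin{equation}\label{upper}
\cO_T(\varphi_k,0)\le\sum_{m\ge0}\frac{T^{m+1}C^{m}}{(m+1)!}\max_{J\in S^m}|\ip{b,\varphi_{k+d_m}}|^2,
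\end{equation}
where an empty maximum is $0$.

\begin{proof}[Proof of Theorem \ref{t.point}(2)]
\emph{Case 1: $S$ does not span $\R^n$.} As $S$ is invariant under sign matrices, its span is a coordinate subspace. So there is $i$ with $j_i=0$ for all $j\in S$. By \eqref{upper}, $\cO_T(\varphi_k,0)\le C\sin^2(k_ix_{0,i})$. By Dirichlet's approximation theorem, this can be made arbitrarily small with all entries of $k$ nonzero. For such $k$ the norm $|\varphi_k|_{L^2(G)}$ is a positive constant, so \eqref{obs} fails.

\medskip
\emph{Case 2: $S$ spans $\R^n$.} Then $\Sym(a)$ is discrete, because its linear parts lie in $\mathscr G$ and its translations form a lattice. Let $\mathscr R\supset\mathscr W$ be the normal subgroup generated by its reflections. Let $\mathcal V$ be the space of smooth functions $u$ on $\R^n$ with $u\circ\iota=(\det\iota)u$ for all $\iota\in\mathscr R$. Then $\mathcal V\subset\bigcap_\sigma H_\sigma$. Composition with any element of $\Sym(a)$ preserves $\mathcal V$. So do $a$ and $\cos(tA)$, which commute with these compositions. Choose a nonzero $\psi\in C_c^\infty(\R^n)$ whose images under $\Sym(a)$ have disjoint supports, and put
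\[
v=\sum_{\iota\in\mathscr R}(\det\iota)\,\psi\circ\iota\in\mathcal V\setminus\{0\}.
\]

If a reflection in $\mathscr R$ fixes $x_0$, let $\mathcal V_0=\mathcal V$. Otherwise the stabilizer of $x_0$ in $\mathscr R$ is trivial, since stabilizers in a discrete reflection group are generated by reflections \cite[Chapter V, \S3]{Bourbaki}. In that case take a nontrivial $\iota_0\in\Sym(a)$ fixing $x_0$. It has a finite order $N$, and $\iota_0\notin\mathscr R$. Let
\[
\mathcal V_0=\Big\{u\in\mathcal V:\sum_{l=0}^{N-1}u\circ\iota_0^l=0\Big\}.
\]
This space contains $v-v\circ\iota_0$, which is nonzero because its two terms have disjoint supports.

In both cases $\mathcal V_0\ne\{0\}$ is invariant under $a$ and $\cos(tA)$, and its elements vanish at $x_0$. By \eqref{chaos}, $\cO_T(u,0)=0$ for $u\in\mathcal V_0$, so \eqref{obs} fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.act}(2)]
If all entries of $k$ are nonzero, \eqref{obs} gives $\cO_T(\varphi_k,0)\ge c\ip k^{-4s}$. By assumption, the $m$-th maximum in \eqref{upper} is at most $C\ip k^{-4s}(1+m\varrho)^{4|s|}$. Hence there is $m_0$, independent of $k$, such that the terms with $m>m_0$ contribute at most $\frac c2\ip k^{-4s}$. The remaining terms give \eqref{thick} for these $k$, with $\rho=m_0\varrho$. Increasing $\rho$ and decreasing $c$ covers all $k\in\LL$.
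\end{proof}

\begin{proof}[Proof of Theorem \ref{t.loss}(2)]
Let $\Pi_\lambda$ be the eigenprojections of $A$. Its distinct eigenvalues $\lambda$ are positive integers. For $n=2$ they have density zero, by Landau's theorem on sums of two squares. Therefore, as $\Lambda\to\infty$,
\begin{equation}\label{count}
K(\Lambda):=\sum_\lambda(1+\lambda/\Lambda)^{-2}\quad\text{is both }O(\Lambda)\text{ and }o(\Lambda^{n/2}).
\end{equation}
Let $P$ be the orthogonal projection of $L^2(G)$ onto the closed span of the vectors $\Pi_\lambda b$. It commutes with $A$ and has rank at most one on each eigenspace. Let $\{u_l\}$ be an orthonormal basis of $\ker P\cap\operatorname{Ran}1_{[\Lambda,2\Lambda]}(A)$. By lattice point counting and \eqref{count}, it has at least $c\Lambda^{n/2}$ elements for large $\Lambda$.

Solve \eqref{adj} with $\zeta=(u_l,0)$ and $Z=P(az)$. The noise operator is then $-\tilde a$, where $\tilde a=(I-P)a$. So $z$ stays in $\ker P$, and $\ip{b,z}=0$. Apply Proposition \ref{p.dual}(2), expand $z$ as in Lemma \ref{l.chaos}, and sum over $l$:
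\begin{equation}\label{hs}
c\Lambda^{n/2-2s}\le\sum_{m\ge0}\int_{U_m(T)}\big|A^{-r}Pa\cos(t_mA)\tilde a\cdots\tilde a\cos(t_0A)1_{[\Lambda,2\Lambda]}(A)\big|_{\rm HS}^2\,dt.
\end{equation}
Here $\tilde a$ occurs $m$ times, and the norm is the Hilbert--Schmidt norm on $L^2(G)$.

Put $\mu(\lambda)=(\lambda/\Lambda+\Lambda/\lambda)^{-|r|-1}$. For $j\in S$ and $k,k+j\in\LL\setminus\{0\}$, the ratio $|k+j|/|k|$ is bounded above and below. Hence $\mu(A)^{-1}a\mu(A)$ and $\mu(A)^{-1}\tilde a\mu(A)$ are bounded uniformly in $\Lambda$. So is $\mu(A)^{-1}1_{[\Lambda,2\Lambda]}(A)$. The integrand in \eqref{hs} is therefore at most
\[
C^{m+1}|A^{-r}P\mu(A)|_{\rm HS}^2\le C^{m+1}\sum_\lambda\lambda^{-2r}\mu(\lambda)^2\le C^{m+2}\Lambda^{-2r}K(\Lambda).
\]
Since $U_m(T)$ has volume $T^{m+1}/(m+1)!$, we get $\Lambda^{2(s-r)}\ge c\Lambda^{n/2}/K(\Lambda)$. Both assertions now follow from \eqref{count}.
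\end{proof}

\section{Proof of Theorem \ref{t.approx}}\label{s.app}

In this section $A$ is the positive square root of the clamped bi-Laplacian. Thus $D(A)=H^2_0(G)$ and $D(A^2)=H^4(G)\cap H^2_0(G)$. Work in complex $L^2(G)$, and identify bounded functions with multiplication operators. For $\tau>0$, let $\fM_\tau$ be the closure, in the weak operator topology, of the span of the words
\[
a\cos(t_1A)\,a\cdots\cos(t_mA)\,a,\qquad m\ge0,\quad t_l\ge0,\quad\sum t_l<\tau.
\]
Put $\fM=\bigcap_{\tau>0}\fM_\tau$.

\begin{lemma}\label{l.vn}
Under the assumptions of Theorem \ref{t.approx}, $\fM$ contains every bounded operator on $L^2(G)$.
\end{lemma}

\begin{proof}
Each $\fM_\tau$ is stable under adjoints, and $\fM_\tau\fM_{\tau'}\subset\fM_{\tau+\tau'}$. So $\fM$ is a weakly closed $*$-algebra containing $a$. The gradient of a smooth function vanishes a.e.\ on its zero set. Hence all $a^{(l)}$ vanish a.e.\ on $\{a=0\}$, and this set is null by the separation assumption. It follows that $I=\lim_{N\to\infty}|a|^{1/N}\in\fM$. Thus $\fM$ is a von Neumann algebra, and $\cos(tA)\in\fM_\tau$ for $0\le t<\tau$.

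Let $w(t)$ be smooth and compactly supported in $G$, with $w_t(0)=0$. Put $\mathsf r=w_{tt}+\Delta^2w$. Duhamel's formula gives
\begin{equation}\label{duh}
|\cos(tA)w(0)-w(t)|_{L^2}\le C\min\Big\{t^2\sup_{[0,t]}|\mathsf r|_{L^2},\ t\sup_{[0,t]}|\mathsf r|_{H^{-2}}\Big\}.
\end{equation}

\emph{Step 1.} We show that $L^\infty(G)\subset\fM$. Let $\phi\in\fM\cap C^\infty(\overline G)$ be real, let $\psi\in C_c^\infty(G)$, and fix $\tau>0$. For $w=e^{i\kappa\phi}\cos(t\kappa^2|\nabla\phi|^2)\psi$ and $t\le\tau\kappa^{-2}$, we have $|\mathsf r|_{L^2}=O(\kappa^3)$. By \eqref{duh} and density,
\[
e^{-i\kappa\phi}\cos(\tau\kappa^{-2}A)e^{i\kappa\phi}\to\cos(\tau|\nabla\phi|^2)\quad\text{strongly as }\kappa\to\infty.
\]
The limit belongs to $\fM$. Taking $\tau$ small and applying $\arccos$, we get $|\nabla\phi|^2\in\fM$. Hence $\fM$ contains all $a^{(l)}$. By the Lusin--Souslin theorem, a countable family of Borel functions separating the points of a Borel set generates its Borel $\sigma$-field. So $L^\infty(G)\subset\fM$, and the commutant $\fM'$ is contained in $L^\infty(G)$.

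\medskip
\emph{Step 2.} We show that $\fM'$ consists of constants. Let $G_0\Subset G$ be a ball, $|v|=1$, $0<2\tau<\operatorname{dist}(G_0,\Gamma)$ and $\psi\in C_c^\infty(G_0)$. For $|t|\le\tau/\kappa$, put
\[
w_+(t,x)=e^{i\kappa v\cdot x+i\kappa^2t}\psi(x+2\kappa tv).
\]
Then $(-i\partial_t+\Delta)w_+=e^{i\kappa v\cdot x+i\kappa^2t}(\Delta\psi)(x+2\kappa tv)$. Applying $i\partial_t+\Delta$, we see that $(\partial_t^2+\Delta^2)w_+$ is $\kappa^2e^{i\kappa v\cdot x}$ times a compactly supported function bounded in $C^2$. After two integrations by parts, its $H^{-2}$ norm is $O(1)$. Use \eqref{duh} with $w(t)=w_+(t)+w_+(-t)$. The operators
\[
Y_\kappa=2e^{-i\kappa\tau}e^{-i\kappa v\cdot x}\cos(\tau\kappa^{-1}A)e^{i\kappa v\cdot x}
\]
then satisfy $Y_\kappa\psi=\psi(\cdot+2\tau v)+e^{-2i\kappa\tau}\psi(\cdot-2\tau v)+O(\kappa^{-1})$ in $L^2(G)$.

Let $Y$ be a weak limit point of $\frac12(Y_\kappa+Y_{\kappa+\pi/(2\tau)})$ as $\kappa\to\infty$. Then $Y\in\fM$, and $Y\psi=\psi(\cdot+2\tau v)$ for all $\psi\in L^2(G_0)$. A function $u\in\fM'$ commutes with $Y$, so $u(x-2\tau v)=u(x)$ for a.e.\ $x\in G_0$. This holds for all such $G_0$, $v$ and $\tau$, and $G$ is connected. Hence $u$ is constant. The double commutant theorem finishes the proof.
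\end{proof}

\begin{proof}[Proof of Theorem \ref{t.approx}]
Put $\ip{b,z}=\int_\Gamma(b_1\partial_\nu\Delta z-b_2\Delta z)d\Gamma$. This functional is bounded on $D(A^2)$. It is nonzero there, because every pair of smooth functions on $\Gamma$ has the form $(\Delta z,\partial_\nu\Delta z)|_\Gamma$ with $z\in D(A^2)$.

Let $\mathcal Z=(H^3(G)\cap H^2_0(G))\times H^1_0(G)$. The hidden regularity estimate \cite[Proposition 1.1]{LW} and the energy estimate give $\E\int_0^T\int_\Gamma|\nabla\Delta z|^2d\Gamma dt\le C|\zeta|_{\mathcal Z}^2$ for solutions of \eqref{adj} with $Z=0$. So $\cO_T$ is a bounded quadratic form on $\mathcal Z$, also when $a=0$. The proof of Lemma \ref{l.chaos} applies to $\zeta\in D(A^2)\times D(A)$. By density, the equality between the two ends of \eqref{chaos} extends to $\mathcal Z$. Since $t\mapsto(az^0(t),0)$ is continuous in $\mathcal Z$, we conclude that
\begin{equation}\label{null}
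\cO_\tau(\zeta)=0\ \Longrightarrow\
\begin{cases}\ip{b,z^0(\cdot)}=0\text{ in }L^2(0,\tau),\\
\cO_{\tau'}(az^0(t),0)=0\text{ whenever }t\ge0,\ t+\tau'<\tau.\end{cases}
\end{equation}

By linearity we may take the initial state to be zero. Let $(z^T,\hat z^T)\in L^2_{\mathcal F_T}(\Omega;\mathcal Z)$ annihilate all final states, and let $(z,Z,\hat z,\hat Z)$ solve the backward adjoint equation \cite[(1.2)]{LW} with this final datum. The identity defining transposition solutions \cite[Definition 1.1]{LW} reads
\[
0=\E\int_0^T\big(h\ip{b,z}+\ip{g,Z}-\ip{f,\hat Z}\big)dt\qquad\text{for all }f,g,h.
\]
Hence $Z=\hat Z=0$. So $(z,\hat z)$ solves \eqref{adj} with some $\zeta\in\mathcal Z$, and $\cO_T(\zeta)=0$.

Let $A\psi_l=\lambda_l\psi_l$ be a real orthonormal eigenbasis. As $b\neq0$, we can choose a real $\chi\in C_c^\infty(0,T/3)$ such that
\[
b_\chi=\sum_l\Big(\int\chi(t)\cos(t\lambda_l)dt\Big)\ip{b,\psi_l}\psi_l\in L^2(G)\setminus\{0\}.
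\]
By density, $\int\chi(t)\ip{b,\cos(tA)u}dt=(u,b_\chi)_{L^2}$ for $u\in H^3(G)\cap H^2_0(G)$.

Let $0\le t_0<T/3$, and let $Y$ be a word with $\sum_{l\geq1}t_l<T/3$. Iterating \eqref{null} gives $\cO_{T/3}(Yz^0(t_0),0)=0$, and hence $(Yz^0(t_0),b_\chi)_{L^2}=0$. This equality extends to all $Y\in\fM_{T/3}$. By Lemma \ref{l.vn}, it holds for every bounded operator $Y$. So $z^0(t_0)=0$ for all $t_0\in[0,T/3)$. Therefore $\zeta=0$ and $(z^T,\hat z^T)=0$.
\end{proof}

\end{document}
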